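# The Power and Limits of Inference by Clamping in Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Boltzmann machine representing a Bayesian network answers a maximum a posteriori (MAP) query by clamping the observed variables and annealing, with the same nodes used for evidence and answers. We ask how fast this can be under the best possible mapping, and prove two unconditional lower bounds that allow any number of hidden nodes and any weights. Fix $\delta>0$. First, suppose that each binary variable is represented by one node. There are networks of bounded in-degree, solvable by Gaussian elimination, on which every such machine has a free-energy barrier of $(1-\delta)k$ bits at any given temperature, for almost all random queries with $k$ free variables. Annealing that stays near equilibrium is then hardly faster than guessing. Second, for any coding of the variables, there are singly connected networks with $N$ variables on which a constant-temperature machine needs $2^{(1-\delta)N}$ steps to succeed from every initial state. Both obstacles can be overcome by giving each value its own node and lowering the temperature. Every family of networks whose MAP problem has polynomial-size circuits maps to polynomial-size two-layer machines, with weights of exponentially varying sizes, that stay near equilibrium under geometric cooling and solve each query in polynomial time with high probability.

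## 1 Introduction

A Bayesian network is specified once and is then expected to answer many different queries. In the *MAP problem* some variables are observed, and we look for the most probable values of the others. The problem is NP-hard [21], although it can be solved in polynomial time for singly connected networks [19]. Myllymäki [16] showed how to map a Bayesian network to a two-layer Boltzmann machine so that every MAP query is solved by clamping the observed variables and annealing. His guarantee is asymptotic, and the speed of the method was examined in simulations with at most 32 variables. NP-hardness suggests that no mapping is fast for all networks, but it leaves the basic question about the method open: *if the MAP problem of a network is easy, can some Boltzmann machine solve it quickly by clamping?*

A negative answer has to cover all mappings at once. The known lower bounds for annealing and the Metropolis process [7, 12], and the analyses of overlap gaps and free-energy barriers [5, 9, 10], study a prescribed energy function or a small family of them. They leave the hope that other weights or more hidden nodes would remove the barrier. Results on what Boltzmann machines can represent [14, 20] concern size rather than speed, and hardness results such as [13] rest on complexity assumptions and on problems that are hard for all algorithms. In spirit, our question is closer to the lower bounds for all linear programming formulations of a problem [8]. We know of no earlier bound of that kind for inference by clamping.

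In this study we show that the answer depends on two design choices. The first is the coding of the variables. The classical convention [2] gives each binary variable one node. For this code we prove, in section 4, an inequality that holds for every energy function: the equilibrium probability of an almost correct answer is controlled by how much information the findings retain when a few causes are flipped at random. The reason is that the state of the machine does not show which nodes are free, so unobserved values look like errors at unknown positions. We obtain tractable networks on which annealing near equilibrium needs almost as many steps as brute-force search, whatever the machine and the schedule.

The second choice is the use of annealing. In section 5 we give singly connected networks on which every constant-temperature machine, with any code, needs almost $2^N$ steps from some initial state. Wegener [22] showed that annealing can beat every constant temperature on a natural energy function. Here the constant-temperature process may choose its own energy function.

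The mapping of [16] uses annealing together with one node for each *value* of a variable, and its enlarged state space appears there as the price of parallelism. In section 6 we show that this combination, with different hidden nodes and weights, is as powerful as it can be. It solves in polynomial time, and near equilibrium, every MAP problem that has polynomial-size circuits. This includes the networks of both lower bounds. The construction borrows the simulation of computations by symmetric networks with decreasing weights [17] and Bennett's method of undoing a computation [6]. It uses an all-off group of nodes much as discrete diffusion models use a mask symbol [4]. The new difficulty is to keep the machine in equilibrium while it overwrites its own input with the answer.

## 2 Bayesian networks and the MAP problem

A *Bayesian network* $\mathcal G$ on discrete variables $U_1,\dots,U_N$ is a directed acyclic graph together with a table of conditional probabilities for each variable, given its parents. It defines the distribution

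$$\mathcal P\{u\}=\prod_{i=1}^N \mathcal P\{U_i=u_i\mid \text{the parents of } U_i \text{ are as in } u\}.$$

The table entries $p_j$ are rational, and $|\mathcal G|$ denotes the length of the description of $\mathcal G$ in bits. The network is *singly connected* if its underlying undirected graph has no cycles.

By *evidence* we mean a partial assignment $e$ of positive probability. The variables not assigned by $e$ are *free*. A *MAP state* for $e$ is a configuration of maximal probability among those that agree with $e$. A family of networks is *tractable* if each member has a Boolean circuit, of size polynomial in $|\mathcal G|$, that maps every evidence to a MAP state.

## 3 Boltzmann machines and simulated annealing

A *Boltzmann machine* has $\nu$ binary nodes and a *consensus* function $C(s)=\sum_{i\le j}w_{ij}s_is_j$ on the states $s\in\{0,1\}^\nu$. Its equilibrium distribution at temperature $T$ is $\pi_T(s)\propto\exp(C(s)/T)$.

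**Definition 3.1** A machine *for* a network assigns disjoint groups of *feature nodes* to the variables, and distinct *codewords* on each group to the values of its variable. All other nodes are *hidden*. In the *binary code* a binary variable has one node. In the *one-hot code* a variable has one node for each value, and a codeword turns on only that node. Evidence $e$ is entered by clamping the groups of the observed variables to their codewords, and $\pi_T^e$ denotes $\pi_T$ conditioned on this clamping. A state *displays* a configuration if every group holds the corresponding codeword.

A *step* at temperature $T$ selects a *cluster* of pairwise unconnected nodes, either in a predetermined way or independently at random. Each unclamped node of the cluster is then turned on, independently, with probability $1/(1+\exp(-I/T))$, where the *net input* $I$ is the gain in consensus from having that node on. Single nodes give sequential annealing, and whole layers give the parallel process of [16].

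**Lemma 3.2** Let $s$ have distribution $\pi_T^e$, and let $s'$ result from one step at temperature $T$. For any fixed set $W$ of nodes, the state that agrees with $s'$ on $W$ and with $s$ elsewhere has distribution $\pi_T^e$.

*Proof:* This state results from updating only the part of the cluster that lies in $W$. Such an update draws these nodes from their conditional distribution given the others, so it preserves $\pi_T^e$. □

Our lower bounds use the quadratic form of $C$ only through this lemma. They therefore also hold for arbitrary energy functions with single-node Gibbs or Metropolis updates.

A *schedule* is a sequence of positive temperatures $T_1,\dots,T_L$, fixed before the evidence is known. A *run* $s(0),\dots,s(L)$ performs one step at each of them. Unless otherwise stated, the unclamped nodes of $s(0)$ are uniformly random. Cooling schedules are traditionally designed to keep the process in quasi-equilibrium [1], and we use the following form of this requirement.

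**Definition 3.3** Let $p_t^e$ be the distribution of $s(t)$ under evidence $e$, and let $K\ge1$. A run is *$K$-close* (to equilibrium) if

$$p^e_{t-1}(s(t-1))\le K\,\pi^e_{T_t}(s(t-1))\qquad\text{for } t=1,\dots,L.$$

For example, if the total variation distance between $p^e_{t-1}$ and $\pi^e_{T_t}$ is always at most $\varepsilon/L$, then a run is $2$-close with probability at least $1-2\varepsilon$. Our lower bound tolerates exponentially large $K$, while our construction achieves $K=1+\varepsilon$.

We also need to know that a small change of temperature has a small effect, however large the weights are.

**Lemma 3.4** For every $\alpha\ge1$ and every set $S$ of states with $\pi_T^e(S)>0$,

$$\pi^e_{T/\alpha}(S)\ \ge\ \pi^e_T(S)\,\bigl(2^{-\nu}\pi^e_T(S)\bigr)^{\alpha-1}.$$

*Proof:* The distribution $\pi^e_{T/\alpha}$ is obtained by dividing $(\pi_T^e)^\alpha$ by its total mass, which is at most one. By convexity, $\sum_{s\in S}\pi_T^e(s)^\alpha\ge|S|^{1-\alpha}\pi_T^e(S)^\alpha$, and $|S|\le2^\nu$. □

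## 4 Machines with one node per variable

Let us consider a diagnostic network with $n$ independent, uniformly distributed binary *causes* $X=(X_1,\dots,X_n)$ and a vector $Y$ of *findings*, which may depend on $X$ in any way. A *random query with $k$ free variables* is produced by drawing $(x,y)$ from the network and choosing a uniformly random set $F$ of $k$ causes. The evidence $e$ consists of $y$ and of the values of $x$ outside $F$.

Take any machine with the binary code, and let $d(s)$ be the number of causes in $F$ whose nodes disagree with $x$ in state $s$. For $1\le h\le k$ put

$$B_T=\frac{\pi_T^e\{d=h\}}{\pi_T^e\{d\ge h\}}.$$

To reach $x$ from a random start, the machine has to cross the band $d=h$ when $h$ is well below $k/2$. We call $-\log_2B_T$ the *free-energy barrier* at this band.

We identify sets of causes with their indicator vectors, and write $\oplus$ for addition modulo 2. Let $\tilde X=X\oplus A$, where $A$ is an independent, uniformly random set of $h$ causes, and define

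$$\Lambda_h=\sum_y\max_z\,\mathcal P\{Y=y\mid\tilde X=z\}.$$

The logarithm of $\Lambda_h$ is known as the maximal leakage from $\tilde X$ to $Y$ [11]. It depends only on the network.

**Lemma 4.1** If $n\ge2k$, then for every machine with the binary code and every $T$, the expectation over a random query satisfies

$$\mathbb E\,B_T\ \le\ \Lambda_h\binom kh4^h\,2^{-k}.$$

*Proof:* Let $w_y(z)$ be the sum of $\exp(C(s)/T)$ over all states in which the causes are $z$ and the findings are $y$. For a set $G$ of causes, put

$$g_y(z,G)=\frac{w_y(z)}{\sum_{A'\subseteq G}w_y(z\oplus A')}.$$

These numbers add up to one on each subcube with free coordinates $G$. Hence

$$\sum_z g_y(z,G)=2^{n-|G|}.\tag{1}$$

Up to a common factor, the numerator of $B_T$ is the sum of $w_y(x\oplus A)$ over the $h$-element sets $A\subseteq F$. For each such $A$, the denominator contains all the terms $w_y(x\oplus A\oplus A')$ with $A'\subseteq F\setminus A$. Therefore

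$$B_T\le\sum_{A\subseteq F,\ |A|=h}g_y(x\oplus A,\ F\setminus A).$$

Taking expectations and substituting $G=F\setminus A$ and $z=x\oplus A$, we get

$$\mathbb E\,B_T\le\binom nk^{-1}\sum_{|G|=k-h}\ \sum_{y,z}g_y(z,G)\sum_{|A|=h,\ A\cap G=\emptyset}\mathcal P\{X=z\oplus A,\ Y=y\}.$$

If we drop the condition $A\cap G=\emptyset$, the innermost sum becomes $\binom nh2^{-n}\mathcal P\{Y=y\mid\tilde X=z\}$. We bound this by its maximum over $z$ and apply (1):

$$\mathbb E\,B_T\le\frac{\binom n{k-h}\binom nh}{\binom nk}\,2^{h-k}\Lambda_h=\binom kh\frac{\binom nh}{\binom{n-k+h}h}\,2^{h-k}\Lambda_h.$$

The last fraction is at most $(n/(n-k))^h\le2^h$. □

We now need findings that determine $k$ missing causes but retain little information after $h\ll k$ errors. Sparse parity checks have this property when $n/k$ is a large constant.

**Lemma 4.2** For every integer $c\ge1$ there is a $D$ such that the following holds. Let $h$ be a positive multiple of 4, let $k=ch$, and let $n=2^{8c+1}h$. There is a $2k\times n$ matrix $H$ over GF(2), with at most $D$ ones in each row, such that:

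1. For the findings $Y=HX$ we have $\Lambda_h\le3\cdot4^h$.
2. A random set $F$ of $k$ causes contains a set $A$ with $|A|>h$ and $HA=0$ with probability at most $3\cdot2^{h-k}$.

*Proof:* Choose $D$ so that $\exp(-D/2^{8c+1})\le(\ln2)/(2c)$. Let the rows of $H$ be independent, each being the sum of $D$ independent random unit vectors. For a fixed set $A$ with $h/2\le|A|\le n/2$,

$$\Pr\{HA=0\}=\left(\frac{1+(1-2|A|/n)^D}2\right)^{2k}\le2^{-2k}\exp\bigl(2k\exp(-Dh/n)\bigr)\le2^{h-2k}.\tag{2}$$

Since $F$ has $2^k$ subsets and $k\le n/2$, the probability in claim 2 has expectation at most $2^{h-k}$ over $H$.

For claim 1, note that $\Lambda_h\le2^{2k}\max_v\Pr_A\{HA=v\}$, where $A$ is a random $h$-element set. Let $A_1,A_2$ be independent random sets of size $h/2$. They are disjoint with probability at least $(1-h/n)^{h/2}\ge2^{-h/2}$, and in that case their union is distributed as $A$. With the Cauchy–Schwarz inequality this gives, for each fixed $H$,

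$$\Pr\{HA=v\}\le2^{h/2}\Pr\{HA_1\oplus HA_2=v\}\le2^{h/2}\Pr\{HA_1=HA_2\}.$$

The set $A_1\oplus A_2$ has at least $h/2$ elements unless $|A_1\cap A_2|>h/4$. The latter event has probability at most

$$\binom{h/2}{h/4}\Bigl(\frac h{2n}\Bigr)^{h/4}\le\Bigl(\frac{2h}n\Bigr)^{h/4}=2^{-2k}.$$

By (2), the expectation of $\Lambda_h$ over $H$ is thus at most $2^{h/2}(1+2^h)\le4^h$. By Markov's inequality each claim fails with probability at most $1/3$, so some $H$ satisfies both. □

**Theorem 4.3** For every $\delta>0$ there are a constant $D$ and, for arbitrarily large $k$, a network with $O_\delta(k)$ binary variables and in-degree at most $D$, whose MAP problem is solvable under any evidence by Gaussian elimination. For a suitable $h\le\delta k$, every machine for this network with the binary code satisfies the following, on a random query with $k$ free variables.

1. At every temperature $T$ we have $\mathbb E\,B_T\le2^{-(1-\delta)k}$.
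2. For every schedule of length $L\ge1$ and every $K\ge1$, the probability that the run is $K$-close and ends by displaying a MAP state is at most $KL\,2^{-(1-\delta)k}$.

*Proof:* Choose $c$ with $\log_2(48c)<\delta c$, and take the network of lemma 4.2. Its configurations of positive probability are the pairs $(x,Hx)$, and they are equally probable. Finding a MAP state therefore amounts to solving a linear system.

Since $\sum_{j\le h}\binom kj\le(3c)^h$, lemmas 4.1 and 4.2 give

$$\mathbb E\,B_T\le3\,(48c)^h\,2^{-k}.\tag{3}$$

This proves claim 1 for large $k$.

The causes $x'$ of any MAP state satisfy $x\oplus x'\subseteq F$ and $H(x\oplus x')=0$. Hence a successful run ends with $d\le h$, except on queries of total probability at most $3\cdot2^{h-k}$. The initial state has $d\le h$ with probability at most $(3c)^h2^{-k}$. In all other cases a successful run contains a *crossing*, by which we mean a step from a state with $d>h$ to a state with $d\le h$.

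Fix the query, and first suppose that a step from $s$ to $s'$ starts in the distribution $\pi_T^e$. Change the $k$ free feature nodes from their values in $s$ to their values in $s'$, one at a time in a fixed order. Each change alters $d$ by at most one. If the step is a crossing, one of the $k$ resulting states therefore has $d=h$. By lemma 3.2, a crossing has probability at most $k\,\pi_T^e\{d=h\}$.

By definition 3.3, the probability that the actual run is $K$-close and crosses at step $t$ is then at most

$$Kk\,\pi^e_{T_t}\{d=h\}\le Kk\,B_{T_t}.\tag{4}$$

We sum over $t$, average over the query using (3), and add the two exceptional probabilities. The total is at most $7KLk\,(48c)^h2^{-k}$, which proves claim 2 for large $k$. □

A random guess succeeds with probability at least $2^{-k}$, so the exponent is the best possible up to $\delta$. As the bound is linear in $L$, dividing the time among repeated trials does not help.

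The proof gives more than the statement. The weights may change arbitrarily from step to step, and they may depend on the findings $y$. The final bound in (4) also holds if the states with $d>h$ are only $K$-close to the *metastable* distribution $\pi_T^e\{\cdot\mid d\ge h\}$, so supercooling the uninformed phase does not help either. Finally, the schedule may be tuned to the evidence at little cost.

**Corollary 4.4** Suppose that the temperatures may depend on the evidence but lie in a fixed interval $[T_{\min},T_{\max}]$. Then claim 2 of theorem 4.3 holds with the bound multiplied by $5\bigl(1+2\nu\ln(T_{\max}/T_{\min})\bigr)$.

*Proof:* The interval contains at most $1+2\nu\ln(T_{\max}/T_{\min})$ grid points $T_{\min}(1+1/\nu)^j$. If $T'$ is the largest grid point not exceeding $T$, lemma 3.4 gives

$$\pi^e_T\{d=h\}\le2^{-\nu}+4\,\pi^e_{T'}\{d=h\}.$$

Insert this in the left side of (4), apply (3) at every grid point, and use $\nu\ge k$. □

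## 5 Machines at a constant temperature

We now allow an arbitrary code and drop the requirement of closeness to equilibrium. Instead, we keep the temperature constant and require success from every initial state, as for a machine that keeps running while its evidence is changed.

Let $b$ be even. The network has $r$ blocks of $b$ binary *roots*, and each root equals 1 with probability $1/3$. A chain of variables $G_1,\dots,G_r$ checks the blocks: $G_j=1$ exactly when at least $b/2$ roots of block $j$ equal 1 and, if $j>1$, also $G_{j-1}=1$. A single finding $Y$ has

$$\mathcal P\{Y=1\mid G_r=1\}=1,\qquad\mathcal P\{Y=1\mid G_r=0\}=2^{-br}.$$

The network is singly connected, has in-degree at most $b+1$, and has $N=(b+1)r+1$ variables.

For a set $F$ of roots, let the evidence $e_F$ assign 1 to $Y$ and 0 to all roots outside $F$. Call $F$ *deficient* if it has fewer than $b/2$ roots in some block, and *balanced* if it has exactly $b/2$ roots in every block. If $F$ is deficient, then $G_r=0$ is forced, and the unique MAP state is the configuration $o$ in which every variable except $Y$ is 0. If $F$ is balanced, the unique MAP state sets all roots of $F$ to 1, since this loses a factor $2^{br/2}$ and gains a factor $2^{br}$.

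**Theorem 5.1** Consider any machine for this network, with any code. Suppose that for every $F$, and from every initial state consistent with $e_F$, a run of $L$ steps at one fixed temperature $T$ ends by displaying a MAP state with probability at least $1/2$. Then

$$L\ \ge\ \frac1{4br\,2^b}\binom b{b/2}^r.$$

In particular, for every $\delta>0$ there is a $b$ such that $L\ge2^{(1-\delta)N}$ for all large $r$.

*Proof:* Let $\pi$ be $\pi_T$ with only $Y=1$ clamped. Let $\Delta(s)$ be the set of roots whose groups do not hold the codeword of 0, so that $\pi_T^{e_F}=\pi\{\cdot\mid\Delta\subseteq F\}$. Let $O$ be the set of states that display $o$.

If $F$ is deficient, start the run in $\pi_T^{e_F}$. The run stays in this distribution, so the hypothesis gives $\pi\{\Delta\subseteq F\}\le2\pi(O)$. There are at most $r2^b$ maximal deficient sets. Hence

$$\pi\{\Delta\text{ is deficient}\}\le2r2^b\,\pi(O).\tag{5}$$

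If $F$ is balanced, start the run in $\pi\{\cdot\mid O\}$. This distribution is bounded by $\pi_T^{e_F}/\pi_T^{e_F}(O)$, and every step preserves the bound. A successful run contains a step from $s$ to $s'$ such that $\Delta(s')=F$ and $i\notin\Delta(s)$ for some $i\in F$. The state that agrees with $s$ on the group of $i$, and with $s'$ elsewhere, then has $\Delta=F\setminus\{i\}$. By lemma 3.2,

$$\frac12\le L\sum_{i\in F}\frac{\pi\{\Delta=F\setminus\{i\}\}}{\pi(O)}.$$

We sum this over the $\binom b{b/2}^r$ balanced sets. Each set $F\setminus\{i\}$ is deficient and occurs at most $b$ times, so (5) yields the first claim. The second follows from $\binom b{b/2}\ge2^b/(b+1)$. □

The initial states in this proof are not artificial. They are the states in which the machine displays its correct answer to the query $e_\emptyset$.

## 6 Solving tractable MAP problems by annealing

Let $\mathcal G$ be any network, and let $u(e)$ be the lexicographically first MAP state for $e$. Suppose that a circuit with $S$ gates, each with at most two inputs, computes $u(e)$. We let it use the one-hot code for input and output, with an all-zero input group for a free variable.

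Our machine first turns off the free feature nodes, which reveals the evidence, and evaluates the circuit. It then lets the network's own potential hold the result in place while the circuit is dismantled. Finally it copies the result to the feature nodes. All weights are fixed, and only the falling temperature triggers these events.

The *first layer* has a feature node $A_v$ for each variable–value pair $v$, and a node for each gate. The output gates, which we may assume to be distinct, are denoted by $Z_v$. Let $n$ be the size of this layer. We write $a$ and $b$ for the states of the first and the second layer.

We begin with an integer version of the potential of [16]. Number the values of each variable from 0, and let $q$ be the largest number of values. For each table entry $p_j>0$, belonging to the value $u_i$ of $U_i$, put

$$\lambda_j=\lambda^*+\lfloor\sigma\ln p_j\rfloor-Nq^{N-i}u_i,\qquad\sigma=2^{|\mathcal G|+2}Nq^N.$$

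All values of $\mathcal P$ have a common denominator of at most $2^{|\mathcal G|}$, so distinct positive values have logarithms at least $2^{-|\mathcal G|-1}$ apart. Rounding changes the difference between two configurations by less than $N$. Consequently, the sum of the $N$ relevant $\lambda_j$ orders the configurations of positive probability by their probability, and breaks ties in favor of the lexicographically first. We choose the integer $\lambda^*$ so that all $\lambda_j\ge1$ and any $N$ of them have a larger sum than any $N-1$. These numbers have polynomially many bits.

Let $d_j(a)$ count the nodes $Z_v$, in the groups of $U_i$ and its parents, that disagree with the codewords specified by entry $j$. With $\Gamma=1+\sum_j\lambda_j$, define

$$\Phi(a)=\sum_{j:\,d_j(a)=0}\lambda_j\ -\ \Gamma\sum_vA_v(1-Z_v).$$

At most one entry per variable contributes to the first sum, and $N$ entries contribute only if $Z$ codes a configuration of positive probability. The second sum forces a maximizer to have $A\le Z$, and hence to agree with the evidence. Thus, under $e$, *the function $\Phi$ is maximal exactly when $Z$ codes $u(e)$ and $A\le Z$*. All its other values are smaller by at least one.

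With second-layer nodes $P_j$ and $Q_v$, let

$$C_\Phi=\sum_j\lambda_jP_j\bigl(1-2d_j(a)\bigr)+\Gamma\sum_v\bigl(Q_v(A_v+Z_v-1)-A_v\bigr).$$

The maximum of $C_\Phi$ over these nodes is $\Phi(a)$. We denote their number by $m$.

A *rule* requires a first-layer node, its *target*, to be a given function of at most two other first-layer nodes. Its *rows* are the at most four assignments to these nodes that satisfy it. For each row we add $\mu$ *rule nodes* to the second layer, where $\mu\ge n+5$ is chosen later. For a rule node $B$, let $d_B(a)$ count the disagreements between $a$ and its row. We call $B$ *matched* if $d_B(a)=0$. Its *activation term* is $-B\,d_B(a)$, and its *retirement term* is $-B$.

We now form a list of terms. To *install* a rule is to append the activation terms of its nodes, cycling through its rows. To *remove* it is to append their retirement terms in the same order. Starting with $C_0=0$, we proceed as follows.

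1. For each $v$, install the rule $A_v=0$.
2. Install the rules of the gates in topological order.
3. Append $C_\Phi$.
4. Remove the rules of the gates in reverse order.
5. For each $v$ in turn, remove the rule $A_v=0$ and install the rule $A_v=Z_v$.
6. Append $C_J=0$ and $C_{J+1}=\sum_vA_v$.

For a parameter $0<\theta\le1$, take an integer $R\ge\nu+\theta^{-1}\sum_\ell\max|C_\ell|$, and define

$$C=\sum_{\ell=0}^{J+1}R^{-2\ell}C_\ell.$$

The functions $d_j$ and $d_B$ are affine, so this is the consensus of a two-layer machine. It has $\nu=O(n\mu+m)$ nodes, and $J=O(n\mu)$.

A temperature belongs to *phase* $\ell$ if $R^{-2\ell-1}\le T<R^{-2\ell+1}$. In this phase each term before $C_\ell$ has coefficient at least $R$ in $C/T$. The terms after $C_\ell$ together contribute at most $\theta$ in absolute value.

A *round* updates the second layer and then the first. Let $\Pi(a,a')$ be its transition probability on the first layer. We use the same symbol for a distribution and its marginals.

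**Lemma 6.1** Let $\eta=2^{n+m+6-\mu}$ and $\gamma=2^{-21}$. For every evidence $e$ and every phase $\ell\le J$ there is a set $\mathcal T_\ell$ of first-layer states such that, throughout the phase,

1. $\pi_T^e(\mathcal T_\ell)\ge1-\eta$;
2. $\Pi(a,a')\ge\gamma\,\pi_T^e(a')$ for all $a,a'\in\mathcal T_\ell$.

Every state of $\mathcal T_J$ displays $u(e)$.

*Proof:* We first delete the terms after $C_\ell$ and write $\pi$ for the resulting equilibrium under $e$. We ignore the rules $A_v=0$ with clamped targets, since their nodes have no unclamped neighbors.

Call a rule node *current* if $C_\ell$ is one of its terms. Otherwise call it *idle*, *active* or *retired*, according as none, one or two of its terms precede $C_\ell$. A rule is *complete* if all its nodes are active, and *current* if it contains the current node. Every other rule is entirely idle or entirely retired.

Let $\mathcal T_\ell$ consist of the states that respect the clamping, satisfy all complete rules and, after stage 3, maximize $\Phi$. This set is a subcube. Its varying coordinates are at most one *moving* node, which is the target of the current rule, and some *loose* nodes:

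- In phase 0, all unclamped nodes are loose.
- In stages 1 and 2, the earlier targets are fixed, the current target moves, and the later unclamped targets are loose.
- In stage 3, all nodes are fixed, and $Z$ codes $u(e)$.
- In stage 4, the nodes $A$ and $Z$ and the gates with complete rules are fixed. The current target moves unless it is one of the $Z_v$. The remaining gates are loose.
- In stage 5, $Z$ is fixed and the other gates are loose. The current target $A_v$ moves if it is unclamped and $Z_v=1$. All other feature nodes are fixed.
- In phase $J$, we have $A=Z$, which displays $u(e)$, and the other gates are loose.

In every case, loose nodes are connected only to retired nodes, the moving node occurs in no complete rule, and the inputs of the current rule are fixed. Moreover, some $a^*\in\mathcal T_\ell$ also satisfies the current rule and, from stage 3 on, maximizes $\Phi$.

For claim 1 we sum out the second layer. A rule node with net input $I$ contributes the factor $1+\exp(I/T)$ to the weight of $a$. This factor is 2 for idle nodes and for matched active nodes, and it lies in $[1,2]$ for the current node. For every other rule node it lies in $[1,1+\exp(-R)]$. Since $\nu\exp(-R)\le1/16$, the product of these last factors is below 2.

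A complete rule therefore contributes $2^\mu$ through its matched nodes when it is satisfied, and has no matched nodes otherwise. The numbers of active nodes in the rows of the current rule differ by at most one. From stage 3 on, $C_\Phi$ contributes a factor between $\exp(\beta\Phi(a))$ and $2^m\exp(\beta\Phi(a))$, where $\beta$ is its coefficient in $C/T$. After stage 3 we have $\beta\ge R\ge\mu$. For $a\notin\mathcal T_\ell$ it follows that

$$\pi(a)/\pi(a^*)\le8\cdot2^m\max\{2^{-\mu},\exp(-R)\}=2^{m+3-\mu}.$$

The complement of $\mathcal T_\ell$ thus has probability at most $\eta/8$.

For claim 2 we use the identity

$$\frac{\Pi(a,a')}{\pi(a')}=\sum_b\frac{\pi(b\mid a)\,\pi(b\mid a')}{\pi(b)},\tag{6}$$

which is symmetric in $a$ and $a'$. Suppose first that $a$ and $a'$ differ only in loose nodes. The two conditional distributions then differ only on the retired nodes, and under each of them these nodes are all off with probability at least $1/2$. Hence $\sum_b\min\{\pi(b\mid a),\pi(b\mid a')\}\ge1/2$. By the Cauchy–Schwarz inequality, (6) is at least $1/4$.

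Otherwise $a$ and $a'$ differ in the moving node, and by symmetry we may assume that $a$ violates the current rule. Draw $b$ given $a$, and consider the following three events.

- The current node is off and, if the moving node is $A_v$ in stage 5, the node $Q_v$ is on. This has probability at least $1/4$.
- Every second-layer node with $|I|/T\ge R$ follows the sign of its net input. This fails with probability at most $1/16$.
- Every complete rule has a matched node that is on. This fails with probability at most $2n2^{-\mu}\le1/16$.

With probability at least $1/8$ all three occur. The moving node and the loose nodes then have net input zero. Every connected rule node or $P_j$ that is on agrees with $a$, so it pushes its neighbors towards their values in $a$. After stage 3, a node $Q_v$ is on only if $Z_v=1$, and it is on whenever $A_v=1$. Hence $Q_v$ and the bias of $A_v$ together never push a node away from its value in $a$.

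Each fixed unclamped node is the target of a complete rule or, after stage 3, a neighbor of a node $P_j$ that is on. It therefore keeps its value with probability at least $1-\exp(-R)$. If there are $f$ loose nodes, we obtain $\pi(a'\mid b)\ge2^{-f-2}$. On the other hand, $\pi(a')\le2^{1-f}$, because changing loose nodes changes the weight by a factor of at most 2. So (6) is at least $1/64$.

Finally, restoring the deleted terms changes every probability by a factor of at most $\exp(2)<8$. It changes (6) by a factor of at most $\exp(10)<2^{15}$. □

The lemma says that at each temperature the machine has very little to do in order to reach equilibrium from where it already is. It need not mix rapidly from other states.

**Theorem 6.2** Let a circuit with $S$ gates compute the lexicographically first MAP state of $\mathcal G$ for every evidence, and let $0<\varepsilon<1$. There are a two-layer machine with the one-hot code and a geometric cooling schedule such that, for every evidence:

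1. Every state of maximal consensus under the clamping displays a MAP state.
2. With probability at least $1-\varepsilon$, the run that updates the layers alternately is $(1+\varepsilon)$-close and ends by displaying a MAP state.

The number of nodes, the number of steps and the number of bits in each weight are polynomial in $|\mathcal G|$, $S$ and $1/\varepsilon$.

*Proof:* The activation and retirement terms are nonpositive, and they vanish when the rule nodes are off. Since $R>n$, a state of maximal consensus first maximizes $\Phi$ and then $\sum_vA_v$. Thus $A=Z$ codes $u(e)$, which proves claim 1.

Put $\theta=\gamma\varepsilon/8$ and $\kappa=1+\varepsilon/3$, and take $\mu$ so large that $\eta\le\varepsilon/24$. Define $\alpha>1$ by

$$(4^\nu/\eta)^{\alpha-1}=1+\theta.$$

Round $t$ uses the temperature $\alpha^{1-t}$, and $\pi_t$ denotes the corresponding equilibrium under $e$. We stop after the first round whose temperature is at most $R^{-2J}$. This round belongs to phase $J$. Let $L$ be the number of steps, which is twice the number of rounds.

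Call a run *regular* as long as each round $t$ ends in a state $s$ with $\pi_t(s)\ge\eta2^{-\nu}$ whose first layer lies in the set $\mathcal T_\ell$ of that phase. Let $\rho_t$ be the subprobability distribution of the state after round $t$, counting only regular runs. We show by induction that

$$\rho_{t-1}(a)\le\kappa\,\pi_t(a),\qquad\rho_{t-1}(a,b)\le(1+\theta)\kappa\,\pi_t(a,b).\tag{7}$$

For $t=1$ this holds because the initial distribution is uniform and $|C|\le\theta$.

Assume (7). The update of the second layer produces the measure $\rho_{t-1}(a)\pi_t(b\mid a)\le\kappa\pi_t(a,b)$. The update of the first layer preserves this bound, and it improves the bound on the marginal. Indeed, the nonnegative first-layer measure $\kappa\pi_t-\rho_{t-1}$ has mass at least $\kappa(1-\eta)-1\ge\varepsilon/4$ on $\mathcal T_\ell$. Applying $\Pi$ to it and using lemma 6.1, we get

$$\rho_t(a)\le(\kappa-\gamma\varepsilon/4)\,\pi_t(a),\qquad\rho_t(a,b)\le\kappa\,\pi_t(a,b).$$

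The mass lost to irregular runs in this round is at most $2\kappa\eta\le4\eta$. On the support of $\rho_t$, lemma 3.4 and the choice of $\alpha$ give $\pi_t\le(1+\theta)\pi_{t+1}$, both for full states and for first-layer states. Since $(1+\theta)(\kappa-\gamma\varepsilon/4)\le\kappa$, this proves (7) for $t+1$.

Thus, before each of the $L$ steps, the true distribution $p$ has a regular part $\rho\le(1+\theta)\kappa\pi_t$, and $p-\rho$ has mass at most $2\eta L$. The states with $p>(1+\theta)\rho$ have probability at most $(1+1/\theta)2\eta L\le4\eta L/\theta$. All other states satisfy

$$p\le(1+\theta)^2\kappa\,\pi_t\le(1+\varepsilon)\pi_t.$$

A regular run ends in $\mathcal T_J$ and displays $u(e)$. Hence the event in claim 2 fails with probability at most $6\eta L^2/\theta$.

It remains to choose $\mu$. With $R$ as small as allowed, both $\ln R$ and

$$L=O\bigl(J(\nu+\mu)\,\theta^{-1}\ln R\bigr)$$

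are polynomial in $|\mathcal G|$, $S$, $1/\varepsilon$ and $\mu$, whereas $\eta=2^{n+m+6-\mu}$. A choice $\mu=n+m+O(\log((|\mathcal G|+S)/\varepsilon))$ therefore makes the failure probability at most $\varepsilon$. □

**Corollary 6.3** A family of networks is tractable if and only if it has machines with the one-hot code and polynomially many nodes that, under schedules of polynomial length, display a MAP state for each evidence with probability at least $1/2$.

*Proof:* From any MAP circuit we obtain one for $u(e)$ by fixing the variables in order and comparing exact probabilities. Theorem 6.2 then applies.

The converse is a standard simulation [3, 18]. Once the random choices are fixed, each node update is a threshold function, and such a function has polynomial-size circuits whatever its real weights [15]. There are at most $(q+1)^N$ possible evidence assignments, so some collection of $O(N\log(q+1))$ fixed runs contains a successful run for each of them. A circuit simulates these runs and returns the most probable configuration displayed. □

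## 7 Conclusion and future work

The networks of sections 4 and 5 are tractable, so theorem 6.2 applies to both. This gives two exponential separations, each against all machines of the weaker kind. For annealing near equilibrium, one node per value can be exponentially faster than one node per variable. Annealing can also be exponentially faster than any constant-temperature process that has to succeed from every initial state. The states that code no configuration of the network, which the one-hot code brings with it, are what lets a machine recognize its own evidence.

The restrictions of these results should be kept in mind. Both lower bounds concern machines that take evidence and give answers in the same codewords on the same nodes. Theorem 4.3 does not cover runs that are far even from the metastable equilibrium, and some such restriction is to be expected, since symmetric networks can be programmed as general computers [17]. Theorem 6.2 builds an existing circuit into the machine, so it identifies what the architecture can do but gives no new MAP algorithm.

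Two questions seem natural. The first is whether theorem 4.3 holds for queries that belief propagation solves, as our examples rely on Gaussian elimination. The second is whether singly connected networks admit a mapping with the guarantees of theorem 6.2 that is as direct as the mapping of [16], with weights read off from the probability tables.
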